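# The Sharp Error Exponent of Degree-Corrected Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Li and Zhong bounded the volume misclassified by degree-corrected spectral clustering without assuming a random model. Their bound, like its later refinements, is linear in a ratio of conductance to spectral gap. This paper gives bounds of higher order under a weaker hypothesis. If no node leaks more than a fraction $\xi$ of its weight out of its cluster, the error is exponentially small in $1/\xi$. If the connection pattern of every node is within $\varepsilon$ of that of its cluster, the error is $O(\varepsilon^{p_*})$, even when the conductance and the degree correction are large. The exponent $p_*>2$ is an explicit function of the two ends of the eigengap. Simple graphs attaining both rates are constructed.

**Keywords:** spectral clustering; degree-corrected Laplacian; structure theorem; error exponent; exact recovery

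## 1. Introduction

Spectral clustering detects communities by mapping the nodes of a network to a low-dimensional space and grouping their images with $k$-means. A basic question is how many nodes can receive a wrong label when the network is not drawn from any random model.

Let $G=(V,E)$ be a simple graph on $n$ nodes, none of them isolated. Write $W$ for its adjacency matrix and $D=\mathrm{diag}(d_v)$ for its degree matrix. The minimal, maximal and average degrees are $d_{\min}$, $d_{\max}$ and $\bar d$. For $\tau\ge0$, let $\lambda_1(\tau)\ge\dots\ge\lambda_n(\tau)$ be the eigenvalues of
$$L_\tau=(D+\tau I)^{-1/2}W(D+\tau I)^{-1/2}.$$
A set $S$ has volume $\mu(S)=\sum_{v\in S}d_v$ and conductance $\phi(S)=|E(S,V\setminus S)|/\mu(S)$. A $k$-way partition is *optimal* if its average conductance attains the minimum $\bar\phi_k(G)$.

Ng et al. [1] clustered the normalized rows of the leading eigenvectors of $L_0$. Following Chaudhuri et al. [2], Qin and Rohe [3] used $L_\tau$ with $\tau=\bar d$, which gives regularized spectral clustering (RSC). For $\tau=0$, model-free guarantees were proved by Peng et al. [4], Kolev and Mehlhorn [5], Mizutani [6], and Macgregor and Sun [7]. Tyler and Zanetti [8] generalized the underlying structure theorem.

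Liu, Li and Zhong [9] extended this line of work to RSC. Let $\{S_i\}$ be optimal, with extreme volumes $\mu_{\min}$ and $\mu_{\max}$, and let $\alpha$ be the approximation ratio of $k$-means. Their main theorem says that the output $\{A_i\}$ satisfies
$$\mu(A_i\triangle S_i)\le 264k\alpha\frac{\mu_{\max}}{\mu_{\min}}\Psi\,\mu(S_i)\qquad\text{whenever}\qquad \Psi\le\frac{\mu_{\min}}{528k\alpha\mu_{\max}},\tag{1}$$
where
$$\Psi=\frac{1}{1-\lambda_{k+1}(\tau)}\Big(1-(1-\bar\phi_k(G))\frac{d_{\min}}{d_{\max}+\tau}\Big).$$
Recently, Li et al. [10] gave a bound that needs no hypothesis and is again linear in $\Psi$. At $\tau=\bar d$, however, every graph has $\Psi\ge1/4$.

These analyses control the embedding in mean square. So does the Davis–Kahan theorem [11], which gives an error of order $\varepsilon^2$ when the nodes of a cluster have the same connection pattern up to $\varepsilon$. The case $\varepsilon=0$ is due to Meilă and Shi [12], and a quadratic bound of this type appears in Becchetti et al. [13].

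Bounds for individual rows are known under other conditions. Boedihardjo et al. [14] obtained exact recovery with the unnormalized Laplacian, when the outgoing degrees are smaller than the algebraic connectivities of the clusters by at least a logarithmic factor in $n$. Damle and Sun [15] use a separation parameter that the eigenvalues do not determine. The results of Su et al. [16] and the $\ell_p$ theory of Abbe et al. [17] concern random models.

This paper proves a structure theorem in $L^p$ whose only spectral input is the pair $\lambda_k(\tau),\lambda_{k+1}(\tau)$. The main result, Theorem 3, contains (1), with $25$ in place of $264$. When $k$-means assigns each node to its nearest center, the theorem also gives two faster rates.

- **Strong clusters.** The linear bound becomes a $p$-th power bound for every $p\ge2$, with conductance replaced by a $p$-th moment of the nodes' leaks. If every leak is at most $\xi$, the error is $e^{-\Omega(1/\xi)}$ for a fixed gap and balance.
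- **Weak clusters.** If the normalized eigengap spans an interval $(\rho,\lambda)$, the exponent $2$ of the Davis–Kahan bound improves to
$$p_*(\lambda,\rho)=\frac{2\,\mathrm{arcosh}(1/\rho)}{\mathrm{arcosh}(1/\rho)-\mathrm{arcosh}(\lambda/\rho)},\qquad 0<\rho<\lambda<1.\tag{2}$$
For example, $p_*(0.5,0.25)\approx5.5$ and $p_*(0.8,0.4)\approx12.5$. Neither $\bar\phi_k(G)$ nor $\tau$ has to be small.

Theorem 4 shows that neither rate can be improved.

Section 2 fixes the notation and collects standard estimates. Section 3 proves the structure theorem and the main result, and Section 4 constructs the extremal graphs. Sections 5 and 6 give conclusions and discuss the scope of the results.

## 2. Preliminary

Fix $2\le k<n$ and put
$$\theta=\frac{d_{\max}}{d_{\max}+\tau},\qquad m_v=\theta(d_v+\tau),\qquad m(S)=\sum_{v\in S}m_v,\qquad \pi_v=\frac{m_v}{m(V)}.$$
Then $d_v\le m_v\le d_{\max}$. At $\tau=0$, $\pi(S)$ is the fraction of the volume lying in $S$. At $\tau=\bar d$, it is the average of that fraction and $|S|/n$.

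Inner products and norms $\|\cdot\|_p$ of functions on $V$ refer to the probability measure $\pi$. The Euclidean norm on $\mathbb R^k$ is $|\cdot|$, the standard basis is $e_1,\dots,e_k$, and $\|\cdot\|$ is the operator norm. Operators on functions act on $\mathbb R^k$-valued functions coordinatewise.

The matrix $T=\mathrm{diag}(m_v)^{-1}W$ is nonnegative and self-adjoint in $L^2(\pi)$, and its row sums are at most $1$. Its eigenvalues are $\sigma_i=\lambda_i(\tau)/\theta\in[-1,1]$, and we write $\nu=1-\sigma_{k+1}$. Let $f_1,\dots,f_k$ be orthonormal eigenfunctions for $\sigma_1,\dots,\sigma_k$, and let $P$ be the projection onto their span. The vector $F_0(v)=(f_1(v),\dots,f_k(v))^T$ is a positive multiple of row $v$ of the eigenvector matrix of $L_\tau$. Hence RSC takes the following form.

**Algorithm 1** (RSC). *Input:* $W,k,\tau$.

1. Compute $F_0$.
2. Set $X(v)=F_0(v)/|F_0(v)|$, with $X(v)=0$ if $F_0(v)=0$.
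3. Run $k$-means with weights $d_v$ to obtain a partition $A_1,\dots,A_k$ of $V$ and centers $z_1,\dots,z_k$.

We consider two conditions on the last step.

**(A)** The cost $\sum_i\sum_{v\in A_i}d_v|X(v)-z_i|^2$ is at most $\alpha$ times the minimum.

**(B)** Every node is assigned to a nearest center.

Condition (A) is the setting of [9]. Condition (B) can be enforced by one assignment pass, which preserves (A).

Let $\{S_1,\dots,S_k\}$ be any partition into nonempty sets, for example an optimal one. A *shape* is a positive function $g$ with $\sum_{v\in S_i}\pi_vg_v^2=1$ for all $i$. The *flat shape* is $g_v=\pi(S_i)^{-1/2}$ for $v\in S_i$. Put
$$g_-=\min_v g_v,\qquad g_+=\max_v g_v,\qquad \kappa=g_+/g_-,\qquad M=m(V)/g_-^2.$$
For the flat shape, $M=\max_i m(S_i)$ and $\kappa^2=\max_i m(S_i)/\min_i m(S_i)$.

Define $\chi(v)=g_ve_i$ for $v\in S_i$. The coordinates $\chi_1,\dots,\chi_k$ are orthonormal, and $\Pi$ denotes the projection onto their span. Let $B_{ij}=\langle\chi_i,T\chi_j\rangle$, and let $b$ be the least eigenvalue of $B$. By the Courant–Fischer theorem, $b\le\sigma_k$. Finally, set
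$$\delta=\|(I-P)\chi\|_2^2,\qquad R=T\chi-B\chi=(I-\Pi)T\chi,\qquad r(v)=|R(v)|/g_+.$$

We call $r(v)$ the *irregularity* of $v$. Let $d(v,S)$ count the neighbors of $v$ in $S$. For the flat shape, $r(v)$ is at most the distance from $(d(v,S_j)/m_v)_{j\le k}$ to the $\pi$-average of this vector over the cluster of $v$.

Other shapes can absorb degree heterogeneity. For example, consider the weights $W_{uv}=a_ua_vC_{ij}$, $u\in S_i$, $v\in S_j$, of a degree-corrected blockmodel. The shape proportional to $d_v/m_v$ on each cluster then gives $r=0$ for every $\tau$ (compare [3]).

The next two lemmas are standard; see [6,9,11].

**Lemma 1.** *If $b>\sigma_{k+1}$, then $\sqrt\delta\le g_+\|r\|_2/(b-\sigma_{k+1})$. If $\lambda_{k+1}(\tau)<1$, the partition is optimal and the shape is flat, then $\delta\le k\Psi$.*

**Proof.** The function $w=(I-P)\chi$ satisfies $Tw=Bw+(I-P)R$. Pairing with $w$ gives $b\delta\le\sigma_{k+1}\delta+\sqrt\delta\,\|R\|_2$, which is the first claim. For the flat shape,
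$$(1-\phi(S_i))\frac{d_{\min}}{d_{\max}+\tau}\le\frac{(1-\phi(S_i))\mu(S_i)}{\mu(S_i)+\tau|S_i|}=\theta B_{ii}\le1-(1-\lambda_{k+1}(\tau))\|(I-P)\chi_i\|_2^2 .$$
Summing over $i$ gives the second claim. □

**Lemma 2.** *There are an orthogonal matrix $U$ and a symmetric matrix $\Lambda$ with eigenvalues $\sigma_1,\dots,\sigma_k$ such that $F=UF_0$ satisfies*
$$TF=\Lambda F,\qquad \|F-\chi\|_2^2\le2\delta,\qquad \|B-\Lambda\|\le\omega:=\min\{1-b,\,3\delta\}.$$

**Proof.** By polar decomposition, choose $U$ so that $H=(\langle\chi_i,F_j\rangle)$ is symmetric and positive semidefinite. Set $\Lambda=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_k)U^T$. The eigenvalues $h_i$ of $H$ lie in $[0,1]$. Since $P\chi=HF$, we have $\delta=\sum_i(1-h_i^2)$. Therefore $\|F-\chi\|_2^2=2\sum_i(1-h_i)\le2\delta$ and $\|I-H\|\le\delta$.

The matrix $B-H\Lambda H$ has entries $\langle(I-P)\chi_i,T(I-P)\chi_j\rangle$, so its norm is at most $\delta$. Together with $\|H\Lambda H-\Lambda\|\le2\delta$, this gives the bound $3\delta$. The bound $1-b$ holds because both $B$ and $\Lambda$ have spectrum in $[b,1]$. □

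Rotations do not affect (A) or (B). From now on we replace $F_0$ by $F$ and write
$$y(v)=|F(v)-\chi(v)|.$$

## 3. Analysis of RSC Algorithm

As in [4,6,9], we first compare the eigenvectors with the clusters and then analyze $k$-means. The difference is that we control the upper tail of $y$. For $p\ge2$ and $0<\rho<1$, define
$$\Gamma_p(\rho)=\rho\cosh\Big(\big(1-\tfrac2p\big)\,\mathrm{arcosh}\tfrac1\rho\Big).$$
By (2), $\Gamma_p(\rho)<\lambda$ exactly when $p<p_*(\lambda,\rho)$, with equality at $p=p_*$.

The function $\Gamma_p$ is familiar from the $L^p$ spectrum of regular trees; see Kamber [18]. The following lemma shows that it gives a bound on every graph. Its linearized form, obtained from (3), is the Stroock–Varopoulos inequality [19].

**Lemma 3.** *Let $x\ge0$ be a function on $V$ and let $u=x^{p/2}$. If $\langle u,Tu\rangle\le\rho\|u\|_2^2$, then $\langle x^{p-1},Tx\rangle\le\Gamma_p(\rho)\|x\|_p^p$. Moreover,*
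$$\Gamma_p(\rho)\le1-\frac{4(p-1)}{p^2}(1-\rho)\le1-\frac2p(1-\rho).\tag{3}$$

**Proof.** The case $p=2$ is immediate. Otherwise let $\beta=1-2/p\in(0,1)$ and $h(s)=\cosh(\beta\,\mathrm{arcosh}\,s)$ for $s\ge1$. Then
$$h'(\cosh t)=\beta\,\frac{\sinh\beta t}{\sinh t}.$$
This is positive and decreases strictly from $\beta^2$, because $t\coth t$ is strictly increasing. So $h$ is strictly concave. Its tangent at $1$ gives $h(1/\rho)\le1+\beta^2(1/\rho-1)$, which yields (3).

Its tangent $c_0+c_1s$ at $s=1/\rho$ satisfies
$$\cosh\beta t\le c_0+c_1\cosh t,\qquad c_0\rho+c_1=\Gamma_p(\rho),\qquad 0<c_1<1<c_0+c_1.\tag{4}$$
In particular $c_0>0$. Take $t=\log(u_v/u_{v'})$ and multiply by $u_vu_{v'}$ to obtain
$$\tfrac12\big(x_v^{p-1}x_{v'}+x_vx_{v'}^{p-1}\big)\le c_0u_vu_{v'}+\tfrac{c_1}2\big(u_v^2+u_{v'}^2\big).$$
By continuity this also holds when a value is zero. Sum with the weights $\pi_vT_{vv'}$, which are symmetric and have row sums at most $\pi_v$. The result is
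$$\langle x^{p-1},Tx\rangle\le c_0\langle u,Tu\rangle+c_1\|u\|_2^2\le\Gamma_p(\rho)\|x\|_p^p.\qquad\square$$

The next proof tests an inequality for $y$ against a power of a truncation of $y$. This device comes from the work of Moser and Stampacchia on elliptic equations [20, Chapter 8].

**Theorem 1** (Structure Theorem). *Let $p\ge2$, $\max\{0,\sigma_{k+1}\}<\rho<1$ and $\eta=(\rho-\sigma_{k+1})/\nu$. Suppose that $\Gamma_p(\rho)<\sigma_k$ and $a:=\sqrt{3\delta/\eta}\le1/10$. Then*
$$\|(y-ag_+)_+\|_p\le g_+\,\frac{\|r\|_p+\omega+(1-\sigma_k)a}{\sigma_k-\Gamma_p(\rho)}.$$

**Proof.** By Lemma 2 and the definition of $R$,
$$\Lambda(F-\chi)=T(F-\chi)+R+(B-\Lambda)\chi.\tag{5}$$
At a node with $y(v)>0$, take the scalar product of (5) with the unit vector along $F(v)-\chi(v)$. Since $T$ is nonnegative, we get
$$\sigma_k\,y\le Ty+g_+(r+\omega).\tag{6}$$
This also holds where $y=0$.

If $\delta=0$, then $y=0$ and the claim is clear. Otherwise put $x=(y-ag_+)_+$, $Z=\{x>0\}$ and $u=x^{p/2}$. Markov's inequality gives $g_+^2\pi(Z)\le2\delta/a^2$. Since $u$ vanishes outside $Z$,
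$$\|Pu\|_2=\Big|\sum_v\pi_vu_vF(v)\Big|\le\|F\mathbf 1_Z\|_2\|u\|_2\le\sqrt{2\delta}\Big(\frac1a+1\Big)\|u\|_2\le\sqrt\eta\,\|u\|_2 .$$
The last step uses $2(1+a)^2\le3$. Consequently,
$$\langle u,Tu\rangle\le\sigma_{k+1}\|u\|_2^2+\nu\|Pu\|_2^2\le\rho\|u\|_2^2,$$
so Lemma 3 applies to $x$.

We have $Ty\le Tx+ag_+$ everywhere and $y=x+ag_+$ on $Z$. Thus, on $Z$, inequality (6) gives
$$\sigma_kx\le Tx+g_+\big(r+\omega+(1-\sigma_k)a\big).$$
Pair this with $x^{p-1}$. By Lemma 3 and Hölder's inequality,
$$(\sigma_k-\Gamma_p(\rho))\|x\|_p^p\le g_+\big(\|r\|_p+\omega+(1-\sigma_k)a\big)\|x\|_p^{p-1},$$
and the theorem follows. □

The denominator in Theorem 1 vanishes at the critical exponent. To reach that exponent, we cap the weight in the test function, in the spirit of Agmon [21].

**Theorem 2.** *Suppose that $\sigma_{k+1}\le\rho$ and $b\ge\lambda$, where $0<\rho<\lambda<1$. Let $p_*=p_*(\lambda,\rho)$ and $2\le q\le\infty$, $q\ne p_*$. Then*
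$$\pi\{y>g_-/5\}\le C\,\|r\|_q^{\min\{q,\,p_*\}},$$
*where $C$ depends only on $\lambda,\rho,q,k$ and $\kappa$.*

**Proof.** Constants below depend only on these five parameters. Since $\|g\|_2^2=k$, both $g_-$ and $g_+$ lie in $[\sqrt k/\kappa,\kappa\sqrt k]$. Put $\varepsilon=\|r\|_q$. We may assume that $\varepsilon$ is below any fixed positive constant, because $\pi$ is a probability measure. Lemma 1 gives $\sqrt\delta\le C\varepsilon$, and hence $\omega\le C\varepsilon$.

First let $2\le p<p_*$ with $p\le q$. Choose $\rho'\in(\rho,1)$ with $\Gamma_p(\rho')<\lambda\le\sigma_k$, and apply Theorem 1 with $\rho'$. Here $\eta\ge(\rho'-\rho)/2$, so $a\le C_p\varepsilon$. For small $\varepsilon$ we obtain
$$\|y\|_p\le C_p\,\varepsilon.\tag{7}$$
By monotonicity of the norms, (7) also holds for $1\le p<2$. We will use it for at most three values of $p$. If $q<p_*$, then (7) with $p=q$ and Markov's inequality finish the proof.

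Now let $q>p_*$. Set $p=p_*$ and $\beta=1-2/p$, and take $c_0,c_1$ from (4), so that $c_0\rho+c_1=\lambda$. We claim that some $c\in(0,c_1]$ satisfies
$$\cosh\big(\beta(t-\log2)_+\big)\le c_0+(c_1-c)\cosh t\qquad\text{for all }t\ge0.\tag{8}$$
Indeed, consider the continuous function
$$\frac{c_0+c_1\cosh t-\cosh(\beta(t-\log2)_+)}{\cosh t}.$$
It is positive for $t>0$ by the first part of (4), and at $t=0$ by the last part. It tends to $c_1>0$ at infinity. So its infimum is positive, which proves (8).

Define
$$Y=10y/g_-,\qquad \zeta=\min\{Y,1\}^{p/2-1},\qquad u=Y\zeta.$$
Then $\zeta=\min\{u,1\}^\beta$, $u\le Y^{p/2}$, $Y\zeta^2\le Y^{p-1}$ and $\{u\ge2\}=\{Y\ge2\}$.

Take nodes with $u_v\ge u_{v'}>0$, and put $t=\log(u_v/u_{v'})$. The number $\log(\zeta_v/\zeta_{v'})$ lies in $[0,\beta t]$. If $u_v\ge2$, it is at most $\beta(t-\log2)_+$. Put $J=(c_1-c\mathbf 1_{\{u\ge2\}})u^2\ge0$. Using (4) when $u_v<2$ and (8) otherwise, we find
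$$\tfrac12Y_vY_{v'}(\zeta_v^2+\zeta_{v'}^2)=u_vu_{v'}\cosh\log\frac{\zeta_v}{\zeta_{v'}}\le c_0u_vu_{v'}+\tfrac12(J_v+J_{v'}).$$
The inequality between the outer terms is trivial when $u_{v'}=0$. Sum it with the weights $\pi_vT_{vv'}$, and use $\langle u,Tu\rangle\le\rho\|u\|_2^2+\|Pu\|_2^2$. This gives
$$\langle Y\zeta^2,TY\rangle\le\lambda\|u\|_2^2+c_0\|Pu\|_2^2-4c\,\pi\{Y\ge2\}.$$

On the other hand, (6) gives $\lambda Y\le TY+10\kappa(r+\omega)$. Pair this with $Y\zeta^2$. The two terms $\lambda\|u\|_2^2$ cancel, leaving
$$4c\,\pi\{Y\ge2\}\le c_0\|Pu\|_2^2+10\kappa\langle Y^{p-1},r+\omega\rangle.\tag{9}$$

Let $q'$ be the exponent conjugate to $q$. Since $2<p<q$, the numbers $p/2$, $p/2+1$ and $(p-1)q'$ are all smaller than $p=p_*$. Hence (7) gives
$$\|Pu\|_2\le\|(g_++y)Y^{p/2}\|_1\le C\varepsilon^{p/2}$$
and
$$\langle Y^{p-1},r+\omega\rangle\le\|Y\|_{(p-1)q'}^{p-1}\|r+\omega\|_q\le C\varepsilon^p.$$
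Substituting these into (9) completes the proof. □

We turn to the $k$-means step. Let $\mathcal M=\bigcup_i(S_i\setminus A_i)$ be the set of misclassified nodes. It contains every $A_i\triangle S_i$. Our hypothesis is
$$512\,\alpha M\delta\le\mu_{\min}.\tag{H}$$

**Lemma 4.** *Assume (A) and (H). After renumbering the output, $|z_i-e_i|\le1/4$ for all $i$, and $\mu(\mathcal M)\le24\alpha M\delta$. If (B) also holds, then $\mathcal M\subseteq\{y>g_-/5\}$.*

**Proof.** For a unit vector $e$ and $w\ne0$, the triangle inequality gives $\big|w/|w|-e\big|\le2|w-e|$. Hence $|X(v)-e_i|\le2y(v)/g_v$ for $v\in S_i$, and this remains true when $F(v)=0$. Since $d_v\le m_v$, the partition $\{S_i\}$ with centers $e_i$ has cost at most $4M\|y\|_2^2\le8M\delta$. By (A) and Minkowski's inequality,
$$\sum_{i,j}\mu(S_i\cap A_j)|e_i-z_j|^2\le(1+\sqrt\alpha)^2\,8M\delta\le32\alpha M\delta\le\frac{\mu_{\min}}{16}.$$
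So each $e_i$ has a center within distance $1/4$. These $k$ balls are disjoint, which determines the numbering. For $i\ne j$ we have $|e_i-z_j|^2\ge(\sqrt2-1/4)^2>4/3$, and therefore $\mu(\mathcal M)\le24\alpha M\delta$.

If $v\in S_i$ and $y(v)\le g_-/5$, then $|X(v)-e_i|\le2/5$. For $j\ne i$ it follows that
$$|X(v)-z_i|\le0.65<\sqrt2-0.65\le|X(v)-z_j|.$$
By (B), $v\in A_i$. □

Define the *leak* of a node $v\in S_i$ by $\xi(v)=1-d(v,S_i)/m_v$. If $\tau=0$ or $G$ is regular, this is the fraction of the edges at $v$ that leave $S_i$. Put
$$\xi_p=\max_i\Big(\frac1{m(S_i)}\sum_{v\in S_i}m_v\,\xi(v)^p\Big)^{1/p},\qquad \xi_\infty=\max_v\xi(v).$$
At $\tau=0$, $\xi_1$ is the largest conductance of a cluster.

**Theorem 3** (Main result). *Let $\tau\ge0$, let $\{S_1,\dots,S_k\}$ be a partition with a shape $g$, and let $\{A_1,\dots,A_k\}$ be returned by RSC. Assume (A) and (H). After renumbering the output, the following statements hold.*

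*(i) $\mu(\mathcal M)\le24\alpha M\delta$.*

*(ii) Assume (B), a flat shape and $\nu>0$. Then, for every $p\ge2$,*
$$\pi(\mathcal M)\le\Big(\frac{80\,\kappa\,p\,\xi_p}{\nu}\Big)^p,\qquad\text{and also}\qquad \pi(\mathcal M)\le\exp\Big(-\frac{\nu}{220\,\kappa\,\xi_\infty}\Big).$$

*(iii) Assume (B), $\sigma_{k+1}\le\rho$ and $b\ge\lambda$, where $0<\rho<\lambda<1$. Let $p_*=p_*(\lambda,\rho)$. Then, for $2\le q\le\infty$ with $q\ne p_*$,*
$$\pi(\mathcal M)\le C(\lambda,\rho,q,k,\kappa)\,\|r\|_q^{\min\{q,\,p_*\}}.$$

**Proof.** Part (i) is in Lemma 4. Part (iii) follows from Lemma 4 and Theorem 2.

For (ii), we may assume $\xi_p\le\nu/(80p)$, since otherwise the first bound exceeds $1$. For $v\in S_i$ we have $\sum_{j\ne i}d(v,S_j)/m_v\le\xi(v)$. Hence $|(I-T)\chi(v)|\le\sqrt2\,g_+\xi(v)$. For the flat shape, $\Pi$ averages over the clusters and so contracts $L^p$. Since $R=-(I-\Pi)(I-T)\chi$, it follows that
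$$\|r\|_p\le2\sqrt2\,\xi_p.$$

The matrix $B$ is similar to the nonnegative matrix with entries $\sum_{v\in S_i}d(v,S_j)/m(S_i)$. This matrix has diagonal entries at least $1-\xi_1$ and row sums at most $1$. By Geršgorin's theorem, $b\ge1-2\xi_1$. Thus $\omega$ and $1-\sigma_k$ are both at most $2\xi_p$.

Take $\rho=1-\nu/3$ in Theorem 1, so that $\eta=2/3$. Since $m(S_i)\ge\mu_{\min}$, (H) gives $\kappa^2\delta\le1/512$. Therefore $a=\sqrt{9\delta/2}\le1/(10\kappa)$. By (3),
$$\sigma_k-\Gamma_p(\rho)\ge\frac{2\nu}{3p}-2\xi_p\ge\frac{0.64\,\nu}{p}.$$
By Lemma 4, $y-ag_+>g_-/10$ on $\mathcal M$. Markov's inequality and Theorem 1 now give
$$\pi(\mathcal M)^{1/p}\le10\kappa\,\frac{(2\sqrt2+2+0.2)\,\xi_p}{0.64\,\nu/p}\le\frac{80\kappa p\,\xi_p}{\nu}.$$

If $\xi_\infty=0$, this shows that $\mathcal M$ is empty. Otherwise put $p=\nu/(220\kappa\xi_\infty)$. When $p\ge2$, the bound just proved is at most $(80/220)^p\le e^{-p}$. When $p<2$, we use $g_-\ge1$ to get $\pi(\mathcal M)\le25\|y\|_2^2\le50/512<e^{-p}$. □

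**Corollary 1.** *Let the partition be optimal and the shape flat. Then the hypothesis of (1) implies (H), and under (A) the conclusion of (1) holds with $25$ in place of $264$.*

**Proof.** The hypothesis gives $1-d_{\min}/(d_{\max}+\tau)\le2\Psi\le1/528$. Hence $M\le\mu_{\max}d_{\max}/d_{\min}\le\frac{528}{527}\mu_{\max}$. Also $\delta\le k\Psi$ by Lemma 1. These two estimates give (H), and part (i) gives $\mu(\mathcal M)\le25k\alpha\mu_{\max}\Psi$. □

**Remark 1.** Hypothesis (H) does not require a small $\Psi$. In the setting of (iii), Lemma 1 shows that it holds as soon as
$$\|r\|_2^2\le\frac{(\lambda-\rho)^2\,\mu_{\min}}{512\,\alpha\kappa^2\,m(V)}.$$

**Remark 2.** Applying $I-\Pi$ to (5) gives $\|R\|_2\le2\|y\|_2$, so $\delta\ge\|R\|_2^2/8$. Any error bound proportional to the mean-square distance $\delta$ is therefore at least quadratic in the irregularity. The rates in (ii) and (iii) go beyond this limit.

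**Remark 3.** Recovery is exact once a bound falls below $\min_v\pi_v$, which is at least $n^{-2}$. In (ii), this happens when $440\kappa\xi_\infty\log n<\nu$, a counterpart for RSC of the condition in [14]. In (iii), for regular graphs, it happens when $\|r\|_\infty\le cn^{-1/p_*}$ for a small constant $c$. The quadratic bound needs an irregularity of order $n^{-1/2}$.

## 4. Sharpness of the Rates and Extremal Graphs

Both rates are attained with two clusters of equal size. The examples are regular, so $T=W/d_{\max}$ and they work for every $\tau$.

**Theorem 4.** *Fix $\alpha\ge1$, and use the flat shape. For each statement below and every sufficiently small $\varepsilon>0$, there is a regular simple graph whose unique optimal bipartition has equal parts and satisfies (H). The stated lower bound holds for every $\tau$ and every output satisfying (A) and (B).*

*(a) Given $0<\rho_0<\lambda_0<1$, the graph has $b\ge\lambda_0$, $\sigma_3\le\rho_0$, $\|r\|_\infty\le\varepsilon$ and*
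$$\pi(\mathcal M)\ge c(\lambda_0,\rho_0)\,\varepsilon^{p_*(\lambda_0,\rho_0)},\qquad c(\lambda_0,\rho_0)>0.$$

*(b) The graph has $\nu\ge1/6$, $\xi_\infty\le\varepsilon$ and $\pi(\mathcal M)\ge e^{-C/\varepsilon}$, where $C$ is absolute.*

The proof occupies the rest of this section. Take rational numbers $Q>1$, $t\in(0,1]$ and $\lambda\in(\rho,1)$, where $\rho=2\sqrt Q/(Q+1)$. Put $p=p_*(\lambda,\rho)$ and $\varepsilon_0=t(1-\lambda)$, and assume that $\varepsilon_0$ is small. All constants are uniform for $(\lambda,\rho)$ in a fixed compact subset of $\{0<\rho<\lambda\le1\}$. They do not depend on $t$ or on the integer $N$ below.

### 4.1. A Biased Walk

Let $K$ be the walk on $\{0,\dots,N\}$ that moves down with probability $Q/(Q+1)$ and up otherwise. It stays in place when the move is impossible. It is reversible for the probability measure $\varpi_j\propto Q^{-j}$, and
$$(1-1/Q)Q^{-j}\le\varpi_j\le Q^{-j}.$$
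On successive differences, $K$ acts by a tridiagonal matrix with zero diagonal and off-diagonal entries $Q/(Q+1)$ and $1/(Q+1)$. This matrix is similar to a symmetric one with off-diagonal entries $\rho/2$. So the eigenvalues of $K$ on functions of mean zero lie in $[-\rho,\rho]$.

By (2), the number $x_*=Q^{1/p}\in(1,\sqrt Q)$ satisfies $Q/x_*+x_*=(Q+1)\lambda$. Equivalently,
$$(Q+1)(1-\lambda)=(x_*-1)(Q/x_*-1),$$
so $x_*-1$ and $1-\lambda$ have the same order.

Define $x_{N+1}=1$ and $x_j=Q/((Q+1)\lambda-x_{j+1})$ for $1\le j\le N$. The map in this recursion is increasing on $[1,x_*]$, fixes $x_*$, and lies above the identity on $[1,x_*)$. Thus $1\le x_j\le x_*$, and $x_j\to x_*$ for fixed $j$ as $N\to\infty$.

Put $\Phi_0=1$ and $\Phi_j=x_1\cdots x_j$. Then $(K\Phi)_j=\lambda\Phi_j$ for $j\ge1$. Let $\bar\Phi$ be the mean of $\Phi$, and set
$$\psi=\Phi-\bar\Phi,\qquad \gamma=(\lambda I-K)\psi.$$
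We have $0\le\Phi_j-1\le j(x_*-1)x_*^j$ and $x_*^2<Q$. Also, $\gamma$ has mean zero and equals $(1-\lambda)\bar\Phi$ at every $j\ge1$. These facts give
$$\bar\Phi\le C_0,\qquad \|\psi\|_2\le C(1-\lambda),\qquad \|\gamma\|_\infty\le C(1-\lambda).$$

### 4.2. The Graph

Give each state $(j,s)\in\{0,\dots,N\}\times\{\pm1\}$ the mass $\varpi_j/2$. We also write $s$ for the function $(j,s)\mapsto s$. Put
$$w=2t\|\gamma\|_\infty=O(\varepsilon_0),\qquad \lambda'=\lambda-t^2\langle\gamma,\psi\rangle=\lambda-O(\varepsilon_0^2).$$
Since $\langle\gamma,\psi\rangle\ge0$, we have $0<\lambda'\le\lambda$. Let $\mathcal T$ be the operator with the following kernel relative to these masses:
$$\frac1{1+w}\Big[\frac{K_{jj'}}{\varpi_{j'}}(1+\lambda'ss')+t(\gamma_js'+s\gamma_{j'})+w\Big].$$
The kernel is symmetric, nonnegative and rational. Direct calculation gives
$$\mathcal T1=1,\qquad \mathcal Ts=\frac{\lambda's+t\gamma}{1+w},\qquad \mathcal Tf=\frac{\lambda}{1+w}f\quad\text{for } f=s+t\psi.\tag{10}$$

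The first term in the brackets acts as $K$ on functions even in $s$, and as $\lambda'K$ on functions odd in $s$. The other terms have norm $O(\varepsilon_0)$. Hence every function $u$ satisfies
$$\langle u,\mathcal Tu\rangle\le(\rho+C\varepsilon_0)\|u\|_2^2+(1-\rho)\langle u,1\rangle^2+(\lambda-\rho)\langle u,s\rangle^2.\tag{11}$$

We now realize $\mathcal T$ by a simple graph. Replace each state by a number of copies proportional to its mass, and clear the denominators of the kernel. This gives a symmetric nonnegative integer matrix $(a_{ii'})$ with a constant row sum $D_0$.

Take a large prime $\ell\equiv1\pmod{2D_0}$, and let $H_1,\dots,H_{D_0}$ be the cosets of the $D_0$-th powers in $\mathbb F_\ell^\times$. Each coset is closed under negation. The nodes are the pairs $(i,z)$ with $z\in\mathbb F_\ell$. Join $(i,z)$ to $(i',z')$ when $z-z'$ lies in one of the first $a_{ii'}$ cosets. The resulting graph is simple and $(\ell-1)$-regular.

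Its operator $T$ acts as $\mathcal T$ on functions of the state. It annihilates the functions of $i$ that are orthogonal to these. By the classical Gauss sum estimate, a nontrivial additive character has a sum of modulus at most $\sqrt\ell$ over each coset. So $T$ has norm at most $D_0\sqrt\ell/(\ell-1)$ on the remaining subspace. For large $\ell$ this is below $\rho$, and (10) and (11) hold for $T$.

Let $S_\pm=\{s=\pm1\}$. From (10) and (11),
$$b=\langle s,Ts\rangle=\lambda+O(\varepsilon_0),\qquad \sigma_3\le\rho+C\varepsilon_0,\qquad \|Ts-bs\|_\infty\le C\varepsilon_0.\tag{12}$$
It follows that $\|r\|_\infty\le C\varepsilon_0$ and $\xi(v)=(1-s_v(Ts)_v)/2\le C(1-\lambda)$. The two leading eigenfunctions are $1$ and $f/\|f\|_2$. Therefore $\delta\le\|t\psi\|_2^2=O(\varepsilon_0^2)$, and (H) holds for small $\varepsilon_0$.

### 4.3. Optimality of the Partition

Describe any bipartition by a function $x:V\to\{\pm1\}$ with mean $\bar x$, and put $\hat x=(x-\bar x)/\sqrt{1-\bar x^2}$. The sum of its two conductances is
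$$\frac{1-\langle x,Tx\rangle}{1-\bar x^2}=1-\langle\hat x,T\hat x\rangle.$$
For $x=s$ this equals $1-b$. Suppose that it is at most $1-b$. By (11) and (12), $\langle\hat x,s\rangle^2\ge1-C\varepsilon_0$. After changing the sign of $x$ if necessary, the set $Z=\{x\ne s\}$ satisfies $\pi(Z)\le\|\hat x-s\|_2^2\le C\varepsilon_0$.

Write $x=s-2u$ with $u=s\mathbf 1_Z$. Using (11) and (12) again,
$$\langle x,Tx\rangle=b-4\langle u,Ts\rangle+4\langle u,Tu\rangle\le b-4(\lambda-\rho-C\varepsilon_0)\pi(Z).$$
If $Z$ were nonempty, the sum of the conductances would exceed $1-b$. Hence $\{S_+,S_-\}$ is the unique optimal bipartition.

### 4.4. The Misclassified Nodes

In the coordinates $F_0=(1,f/\|f\|_2)$, the alignment of Lemma 2 places $\chi$ at $(1,s)$. Indeed, the matrix of inner products between these two pairs of functions is diagonal and positive. By Lemma 4, the centers lie within $1/4$ of $e_\pm=(1,\pm1)/\sqrt2$.

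Let $j$ be the least integer with $x_*^j\ge2(3/t+C_0)$, so that $x_*^j\le C/t$. Choose $N\ge j$ so large that $\Phi_j\ge x_*^j/2$. Then $t\psi_j\ge3$.

A node in state $(j,-1)$ has $f\ge2\ge\|f\|_2$. Its normalized row therefore has polar angle between $45^\circ$ and $90^\circ$. This row is within $0.77$ of $e_+$ and at least $\sqrt2$ from $e_-$. Since $0.77+1/4<\sqrt2-1/4$, condition (B) gives the node the wrong label. Thus
$$\pi(\mathcal M)\ge\varpi_j/2\ge c\,x_*^{-jp}\ge(c't)^p.\tag{13}$$
Exchanging the two labels does not help, since Lemma 4 shows that the error would then exceed $1/2$.

For (a), take $t$ rational and comparable to a small constant multiple of $\varepsilon$. For a large constant $C_1$, choose rational $\lambda$ and $Q$ such that $\lambda-\lambda_0$ and $\rho_0-\rho$ both lie in $[C_1t,2C_1t]$. By (12), we get $b\ge\lambda_0$, $\sigma_3\le\rho_0$ and $\|r\|_\infty\le\varepsilon$. Moreover, $p=p_*(\lambda_0,\rho_0)+O(t)$. Since $t\log t\to0$, inequality (13) proves (a).

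For (b), take $Q=4$ and $t=1$, and take $1-\lambda$ rational and comparable to a small constant multiple of $\varepsilon$. Then $\rho=4/5$, so $\nu\ge1/6$ and $\xi_\infty\le\varepsilon$. Also $p=\log Q/\log x_*=O(1/\varepsilon)$, and (13) proves (b). □

## 5. Conclusions

The error of RSC depends on how the cut edges are distributed among the nodes, which conductance alone does not record. Under a weaker hypothesis than that of [9], Theorem 3 recovers the linear bound and, with nearest-center assignment, adds bounds of higher order. For a fixed gap and two balanced clusters, the worst-case error is $e^{-\Theta(1/\xi)}$ when all leaks are at most $\xi$. It is $\Theta(\varepsilon^{p_*})$ when all irregularities are at most $\varepsilon$. The upper bounds hold for every $k$ and every $\tau$.

## 6. Discussion

Liu, Li and Zhong [9] asked about a separate correction $\tau_v$ for each node. The proof of Theorem 3 uses only that $W$ is symmetric and nonnegative and that $m_v\ge d_v$. It therefore covers weighted graphs and all corrections $\tau_v\ge0$, with $\theta=\max_v d_v/(d_v+\tau_v)$ and $m_v=\theta(d_v+\tau_v)$.

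The improvement concerns the rate of the error. Through $\delta$ and $M$, hypothesis (H) still depends on the number and balance of the clusters, as the hypothesis of [9] does. The linear bound of [7] avoids the dependence on $k$ for nearly balanced clusters. The best dependence on $k$ and $\kappa$ in Theorem 3, and the borderline case $q=p_*$, are left open.
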